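# The Cost of the Second Projection in a Projected Gradient Method

Claude

*Autonomous unpublished manuscript*

**Abstract.** The strongly convergent projected gradient method of Fan and Yao projects twice in each iteration. We determine the effect of the second projection for convex quadratic objectives, including linear ones, with weak sharp minima. Without it, the regularization path is constant for small values of the parameter $\theta$. With it, the path $y(\theta)$ satisfies $y'\in L^2$ and $\sqrt\theta\,y'\in L^\infty$ near $0$, and every curve with these two properties occurs, up to a translation and an $O(\theta)$ term in three added dimensions. This yields a sharp integral test for the error of the iterates under slowly decreasing parameters. On a polytope, the path is constant near $0$ for all linear objectives and all admissible regularizers if and only if no two-dimensional face has an acute angle.

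## 1. Introduction

Let $C$ be a nonempty closed convex set in a real Hilbert space $H$, and let $f:H\to\mathbb R$ be convex with a Lipschitz gradient. We consider the problem

$$\min_{x\in C}f(x),\tag{1.1}$$

whose solution set $S$ is assumed nonempty.

The projected gradient method [1] iterates the mapping $T=P_C(I-\gamma\nabla f)$, and in infinite dimensions it may fail to converge in norm. Xu [2] obtained strong convergence by adding a viscosity term or a Tikhonov term. Fan and Yao [3] then proposed the scheme

$$x_{n+1}=P_C\bigl(I+\theta_n(\sigma A-B)\bigr)P_C(I-\gamma\nabla f)x_n,\quad n\ge0,\tag{1.2}$$

where $A$ is a contraction and $B$ is strongly positive. For suitable $\gamma$ and $\sigma$, they proved that $x_n$ converges strongly to a distinguished point $\tilde x\in S$ whenever $\theta_n\to0$ and $\sum\theta_n=\infty$. Their Remark 3.2 points out that (1.2) uses two projections. What does the second one do to the accuracy of the method?

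This question can be isolated on problems where regularization itself causes no error. Small regularization terms leave the selected solution unchanged for linear programs, by Mangasarian and Meyer [4], and more generally for problems with weak sharp minima [5–7]. If $f$ is quadratic and has weak sharp minima, then (1.2) without its outer projection inherits this property: the feasible points $Tx_n$ converge linearly to $\tilde x$ for a small constant parameter (Remark 3.2).

For such problems, let $y(\theta)$ be the limit of $Tx_n$ in (1.2) when $\theta_n\equiv\theta$. We prove the following.

(i) Near $0$, we have $y'\in L^2$ and $\sqrt\theta\,y'\in L^\infty$. Conversely, every curve starting at $0$ with these properties equals $y(\theta)-\tilde x$ for some problem with a linear objective, up to an $O(\theta)$ term in three added dimensions (Theorems 3.3 and 3.6).

(ii) For $A=0$, $B=I$ and $\theta_n=1/(n+1)$, the errors $\|x_n-\tilde x\|$ are square summable. There is a problem in $\mathbb R^3$, with a fixed starting point, on which no nonincreasing, nonsummable parameter sequence gives the rate $O(n^{-r})$ for any $r>1/2$. Both facts are cases of more general results (Theorems 3.4 and 3.7).

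(iii) For a linear program on a polytope, $\|y(\theta)-\tilde x\|$ is either zero for small $\theta$ or of exact order $\theta$. It is zero for all such programs and all admissible $A,B,\sigma$ precisely when no two-dimensional face has an acute angle (Theorem 3.9).

Many known rates for anchored iterations concern the residual $\|x_n-Tx_n\|$; see [8–10]. The closest results on the error are the explicit rates of Barros et al. [11] for Halpern iterations under Hölder error bounds. Our starting estimate $O(\sqrt\theta)$ is of this kind and is familiar from perturbation theory [12]. Bolte and Pauwels [13] used convex interpolation to construct a Tikhonov path of infinite length. To our knowledge, the energy estimate in (i), its converse and the criterion in (iii) are new. We follow Halpern [14] in comparing iterates with a path of fixed points. The geometry of nonacute vectors behind (iii) goes back to Coxeter [15] and appears in the isotone projection cones of Isac and Németh [16].

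## 2. Preliminaries

For a closed convex set $D$, we write $d_D$ for the distance to $D$ and $N_D(x)$ for the normal cone at $x\in D$. Then

$$x=P_Dz\iff z-x\in N_D(x).\tag{2.1}$$

The operator $N_D$ is monotone, and $P_D$ is monotone and nonexpansive. An absolutely continuous curve in a Hilbert space is differentiable almost everywhere and is the integral of its derivative.

We say that (1.1) has *weak sharp minima* with modulus $\eta>0$ if

$$f(x)-\min_Cf\ge\eta\,d_S(x),\quad\forall x\in C.\tag{2.2}$$

A linear function on a polytope always has this property, since by convexity of $d_S$ it suffices to check (2.2) at the vertices. Our hypothesis is the following.

**(H)** $f(x)=\frac12\langle Qx,x\rangle+\langle b,x\rangle$, where $Q$ is bounded, self-adjoint and positive semidefinite; (2.2) holds; and $\gamma>0$ satisfies $\gamma\|Q\|<2$.

Under (H), the mappings $I-\gamma Q$ and $T$ are nonexpansive. The first lemma is a version of the finite termination property in [7].

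**Lemma 2.1.** *Assume (H). If $x\in H$ and $d_S(x)\le\gamma\eta$, then $Tx=P_Sx$.*

*Proof.* Since $f$ is constant on the convex set $S$, the operator $Q$ vanishes on $S-S$. Hence $\nabla f$ has a constant value $b^*$ on $S$, and $b^*\perp S-S$.

Let $p=P_Sx$, $z\in C$ and $q=P_Sz$. Applying (2.2) at $q+t(z-q)$ and letting $t\downarrow0$ gives $\langle b^*,z-q\rangle\ge\eta\|z-q\|$. Put

$$u=x-\gamma\nabla f(x)-p=(I-\gamma Q)(x-p)-\gamma b^*.$$

Then $\langle u,q-p\rangle=\langle x-p,q-p\rangle\le0$ and $\langle u,z-q\rangle\le(\|x-p\|-\gamma\eta)\|z-q\|\le0$. Thus $u\in N_C(p)$, and $Tx=p$. □

**Lemma 2.2** (See [17]). *Let $0\le\varphi\in L^2(0,a)$, and let $\varphi^*(t)$ be the supremum of the averages of $\varphi$ over subintervals of $[0,a]$ containing $t$. Then $\varphi^*\in L^2(0,a)$. In particular, $t^{-1}\int_0^t\varphi$ belongs to $L^2(0,a)$.*

**Lemma 2.3** (See [18]). *Let $s_n,c_n\ge0$ and $t_n\in(0,1)$ satisfy $s_{n+1}\le(1-t_n)s_n+c_n$. If $\sum t_n=\infty$ and $\sum c_n<\infty$, then $s_n\to0$.*

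The last lemma is a case of Hoffman's error bound.

**Lemma 2.4** (See [19]). *For polyhedral cones $N_1,N_2\subset\mathbb R^d$, there is a constant $c$ with the following property. Given $v\in N_1$, $m\in N_2$ and $u\in N_1+N_2$, there are $\bar v\in N_1$ and $\bar m\in N_2$ such that*

$$\bar v+\bar m=u,\qquad\|\bar m-m\|\le c\|v+m-u\|.$$

## 3. Main Results

As in [3], let $A:C\to H$ be a $\rho$-contraction, let $B$ be bounded and self-adjoint with $\langle Bx,x\rangle\ge\alpha\|x\|^2$, and let $\sigma>0$ satisfy $\sigma\rho<\alpha$. We call such $A,B,\sigma$ *admissible* and set

$$F=B-\sigma A,\qquad\mu=\alpha-\sigma\rho,\qquad\Lambda=\|B\|+\sigma\rho.$$

Then $F$ is $\mu$-strongly monotone and $\Lambda$-Lipschitz on $C$. For $0<\theta\le1/\|B\|$, the mapping $I-\theta F$ is a $(1-\mu\theta)$-contraction. The selected minimizer $\tilde x$ is the unique point of $S$ with $-F\tilde x\in N_S(\tilde x)$. In this notation, (1.2) reads as follows.

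**Algorithm 3.1.** Choose $x_0\in C$ and $\{\theta_n\}\subset(0,1]$, and put

$$y_n=Tx_n,\qquad x_{n+1}=P_C(y_n-\theta_nFy_n),\quad n\ge0.\tag{3.1}$$

Thus $y_{n+1}=G_{\theta_n}y_n$, where $G_\theta=TP_C(I-\theta F)$. Also $\|y_n-\tilde x\|\le\|x_n-\tilde x\|$.

For $0<\theta\le1/\|B\|$, let $y(\theta)$ be the fixed point of the contraction $G_\theta:C\to C$, and put $y(0)=\tilde x$. We call $y$ the *path* of the algorithm. The algorithm is *exact* if $y(\theta)=\tilde x$ for all small $\theta$. Set

$$M=2\|F\tilde x\|,\qquad\theta_*=\min\Bigl\{\frac{\mu}{2\Lambda^2},\frac{\gamma\eta}{M}\Bigr\}\le\frac1{2\|B\|},$$

omitting the second entry if $M=0$.

**Remark 3.2.** Assume (H). For $\theta\le\theta_*$, Lemma 2.1 gives $T(\tilde x-\theta F\tilde x)=P_S(\tilde x-\theta F\tilde x)=\tilde x$. So if the outer projection is deleted from (3.1), then

$$\|y_{n+1}-\tilde x\|\le(1-\mu\theta_n)\|y_n-\tilde x\|\quad\text{whenever }\theta_n\le\theta_*.\tag{3.2}$$

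With the outer projection, exactness can fail. Let $C$ be the triangle with vertices $(0,-1)$, $(1,-1)$, $(1,0)$, let $f$ be the second coordinate, and take $\gamma=1$ and $F=I$. Then $\tilde x=(0,-1)$, whereas $y(\theta)=(\theta/(1+\theta),-1)$.

We first bound the motion of the path.

**Theorem 3.3.** *Assume (H). Then $y$ is absolutely continuous on $[0,\theta_*]$, and*

$$\int_0^{\theta_*}\|y'(\theta)\|^2d\theta\le\frac{2M^2}{\mu},\qquad\theta\|y'(\theta)\|^2\le\frac{2M^2}{\mu}\quad\text{a.e. on }(0,\theta_*).\tag{3.3}$$

*In particular, $\|y(\theta)-\tilde x\|=o(\sqrt\theta)$ as $\theta\to0$.*

*Proof.* Fix $\theta\in(0,\theta_*]$. Let $\hat y$ be the fixed point of the contraction $P_SP_C(I-\theta F)$ on $S$, and put

$$x=P_C(\hat y-\theta F\hat y),\qquad v=\frac{x-\hat y}{\theta},\qquad m=-F\hat y-v.$$

By (2.1) and the nonexpansiveness of $P_C$,

$$v\in N_S(\hat y),\qquad m\in N_C(x),\qquad\|v\|\le\|F\hat y\|.\tag{3.4}$$

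Consequently,

$$\begin{aligned}\mu\|\hat y-\tilde x\|^2&\le\langle F\hat y,\hat y-\tilde x\rangle\\&=-\langle v,\hat y-\tilde x\rangle-\langle m,x-\tilde x\rangle+\theta\langle m,v\rangle\le\frac\theta4\|F\hat y\|^2.\end{aligned}\tag{3.5}$$

It follows that $\Lambda\|\hat y-\tilde x\|\le\frac12\|F\hat y\|$, and hence $\|F\hat y\|\le M$. Therefore $d_S(x)\le\theta M\le\gamma\eta$, and Lemma 2.1 shows that $\hat y=y(\theta)$. By (3.5), the path is continuous at $0$. From now on we write $x(\theta)$, $v(\theta)$ and $m(\theta)$ for the vectors above.

Let $0<\tau<\theta\le\theta_*$, and let $\Delta$ denote the value at $\theta$ minus the value at $\tau$. Put $h=\theta-\tau$, $\bar\theta=(\theta+\tau)/2$ and $\bar v=(v(\theta)+v(\tau))/2$. Then

$$\Delta x=\Delta y+\bar\theta\Delta v+h\bar v.$$

Monotonicity of the two normal cones gives $\langle\Delta v,\Delta y\rangle\ge0$ and $\langle\Delta(Fy)+\Delta v,\Delta x\rangle\le0$. Hence

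$$\begin{aligned}\mu\|\Delta y\|^2+\bar\theta\|\Delta v\|^2+h\langle\Delta v,\bar v\rangle&\le\Lambda\|\Delta y\|\,\|\bar\theta\Delta v+h\bar v\|\\&\le\frac\mu2\|\Delta y\|^2+\frac{\Lambda^2}{\mu}\bigl(\bar\theta^2\|\Delta v\|^2+h^2M^2\bigr).\end{aligned}$$

Since $\Lambda^2/\mu\le1/(2\theta_*)$, we obtain

$$\mu\|\Delta y\|^2+\bar\theta\|\Delta v\|^2\le-2h\langle\Delta v,\bar v\rangle+\frac{h^2M^2}{\theta_*}.\tag{3.6}$$

We use (3.6) in two ways. First, $-2h\langle\Delta v,\bar v\rangle\le\bar\theta\|\Delta v\|^2+h^2M^2/\bar\theta$, so $\mu\|\Delta y\|^2\le2h^2M^2/\bar\theta$. Thus $y$ is locally Lipschitz on $(0,\theta_*]$ and satisfies the second bound in (3.3).

Second, the right side of (3.6) equals $h\,\Delta W$, where

$$W(\theta)=M^2\theta/\theta_*-\|v(\theta)\|^2\in[-M^2,M^2].$$

Thus $W$ is nondecreasing and $\mu\|y'\|^2\le W'$ almost everywhere. Integration gives the first bound in (3.3), and absolute continuity up to $0$ follows. Finally, $\|y(\theta)-\tilde x\|^2\le\theta\int_0^\theta\|y'\|^2=o(\theta)$. □

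Next we pass from the path to the iterates.

**Theorem 3.4.** *Assume (H). Let $\{\theta_n\}$ be nonincreasing with limit $0$, put $\delta_n=1/\theta_{n+1}-1/\theta_n$, and suppose that $\limsup\delta_n<2\mu$. Then Algorithm 3.1 satisfies*

$$\|x_n-\tilde x\|=o\bigl(\sqrt{\theta_n}\bigr),\qquad\sum_{n=0}^\infty\delta_n\|x_n-\tilde x\|^2<\infty.\tag{3.7}$$

*Proof.* Since $\{\delta_n\}$ is bounded, we have $\sum\theta_n=\infty$ and $\theta_n/\theta_{n+1}=1+\delta_n\theta_n\to1$. After discarding finitely many terms, we may assume that $\theta_n\le\theta_*$ and $\delta_n\le2(\mu-\nu)$ for some $\nu\in(0,\mu)$. Set

$$a_n=\frac{\|y_n-y(\theta_n)\|}{\sqrt{\theta_n}},\qquad\varepsilon_n=\int_{\theta_{n+1}}^{\theta_n}\|y'\|^2.$$

Theorem 3.3 gives $\sum\varepsilon_n<\infty$. The contraction property of $G_{\theta_n}$ and the Cauchy–Schwarz inequality yield

$$\begin{aligned}a_{n+1}&\le(1-\mu\theta_n)\sqrt{1+\delta_n\theta_n}\,a_n+\sqrt{\delta_n\theta_n\varepsilon_n}\\&\le(1-\nu\theta_n)a_n+\sqrt{2\mu\theta_n\varepsilon_n}.\end{aligned}$$

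By convexity of the square, $a_{n+1}^2\le(1-\nu\theta_n)a_n^2+2\mu\varepsilon_n/\nu$. Lemma 2.3 gives $a_n\to0$, and summation gives $\sum\theta_na_n^2<\infty$. In particular, $\{Fy_n\}$ is bounded.

Let $\ell(\theta)=\int_0^\theta\|y'\|$, so that $\ell(\theta)=o(\sqrt\theta)$. Since $\|x_n-y_{n-1}\|\le\theta_{n-1}\|Fy_{n-1}\|$, we have

$$\|x_n-\tilde x\|\le O(\theta_{n-1})+\sqrt{\theta_{n-1}}\,a_{n-1}+\sqrt{\theta_{n-1}(\varepsilon_{n-1}+\varepsilon_n)}+\ell(\theta_{n+1}).$$

Each term is $o(\sqrt{\theta_n})$, and the two middle terms are square summable. For the first term, use $\delta_n\theta_n\theta_{n+1}=\theta_n-\theta_{n+1}$. For the last, Lemma 2.2 gives

$$\sum_n\delta_n\ell(\theta_{n+1})^2\le\int_0^{\theta_*}\frac{\ell(\theta)^2}{\theta^2}\,d\theta<\infty.$$

This proves (3.7). □

To show that these results are sharp, it is enough to take $A=0$ and $B=I$. Then $\mu=1$, and $\tilde x$ is the element of $S$ of least norm.

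**Algorithm 3.5.** Choose $x_0\in C$ and $\{\theta_n\}\subset(0,1]$, and put

$$y_n=Tx_n,\qquad x_{n+1}=P_C\bigl((1-\theta_n)y_n\bigr),\quad n\ge0.\tag{3.8}$$

**Theorem 3.6.** *Let $E$ be a real Hilbert space, and let $w:[0,1]\to E$ be absolutely continuous, with*

$$w(0)=0,\qquad w'\in L^2,\qquad\sqrt\theta\,w'\in L^\infty.$$

*For any $\gamma,\varepsilon>0$, there are a compact convex set $C\subset E\times\mathbb R^3$ and a linear function $f$ satisfying (H) such that the path of Algorithm 3.5 is*

$$y(\theta)=\tilde x+(w(\theta),r(\theta),0,0),\quad0\le\theta\le1,\tag{3.9}$$

*where $r(0)=0$ and $r$ is $\varepsilon$-Lipschitz.*

**Theorem 3.7.** *Let $\omega:(0,1]\to(0,\infty)$ be nondecreasing, with $\omega(\theta)/\theta$ nonincreasing, and consider*

$$\int_0^1\frac{\omega(\theta)^2}{\theta^2}\,d\theta.\tag{3.10}$$

*(i) If (3.10) diverges, then $\liminf\|x_n-\tilde x\|/\omega(\theta_n)=0$ under the hypotheses of Theorem 3.4.*

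*(ii) If (3.10) converges and $\gamma>0$, then there are a compact convex set $C\subset\mathbb R^3$, a linear function $f$ satisfying (H), and $x_0\in C$ such that, for every nonincreasing $\{\theta_n\}\subset(0,1]$, Algorithm 3.5 satisfies*

$$\|x_n-\tilde x\|\ge\|y_n-\tilde x\|\ge\omega(\theta_n),\quad\forall n\ge0.\tag{3.11}$$

For example, take $\omega(\theta)=\sqrt\theta/\log(e^2/\theta)$ in (ii). Every nonincreasing sequence with $\sum\theta_n=\infty$ then gives $\sum\|y_n-\tilde x\|^q=\infty$ for all $0<q<2$, which excludes the rate $O(n^{-r})$ for $r>1/2$. On the same problem, the method without the outer projection obeys (3.2). In the other direction, Theorem 3.4 with $\theta_n=1/(n+1)$ gives $\sum\|x_n-\tilde x\|^2<\infty$ for Algorithm 3.5 on every problem satisfying (H).

Both theorems rest on one construction. Let $p:[0,1]\to E$ be continuous, and let $0\le g\in L^1(0,1)$ satisfy $tg(t)\le\beta$. For $\theta,\tau\in(0,1]$, define

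$$\Phi(\theta)=\int_0^\theta g,\qquad D(\theta,\tau)=\int_\theta^\tau(\tau-t)g(t)\,dt\ge0,$$

$$k(\theta)=\frac1\theta\Bigl(\frac{\|p(\theta)\|^2-\|p(0)\|^2}{2}+\int_0^\theta tg(t)\,dt\Bigr),$$

and

$$\begin{aligned}J(\theta,\tau)&=\langle p(\theta),p(\tau)-p(\theta)\rangle+\theta k(\theta)\\&=\tau k(\tau)-\int_\theta^\tau tg(t)\,dt-\tfrac12\|p(\tau)-p(\theta)\|^2.\end{aligned}\tag{3.12}$$

**Proposition 3.8.** *Suppose that, for some constant $c$ and all $\theta,\tau\in(0,1]$,*

*(a) $\|p(\tau)-p(\theta)\|^2\le D(\theta,\tau)$;*

*(b) $k(\theta)\ge0$ and $|k(\tau)-k(\theta)|\le c|\Phi(\tau)-\Phi(\theta)|$;*

*(c) $J(\theta,\tau)\ge0$ when $\tau>\theta$.*

*Then, for each $\gamma>0$, there are $\xi\in\mathbb R^2$, a compact convex set $C\subset E\times\mathbb R^2$ and a linear $f$ satisfying (H) such that $S=\overline{\operatorname{co}}\,p([0,1])\times\{\xi\}$, $T=P_S$ on $C$, and the path of Algorithm 3.5 is $y(\theta)=(p(\theta),\xi)$ on $[0,1]$.*

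*Proof.* For $\tau\le\theta$, we have $\int_\tau^\theta tg(t)\,dt\ge D(\theta,\tau)$. So (3.12), (a) and (b) show that $J\ge0$ in this case too.

The functions $\Phi$ and $k$ are bounded. For large $R$, put $\xi=(-2R,0)$ and define $v=(v_1,v_2)$ on $(0,1]$ by

$$v_1=R+\frac{k-2\Phi}{2R},\qquad v_2=\Bigl(R^2-k-\frac{(k-2\Phi)^2}{4R^2}\Bigr)^{1/2}\ge\frac R2.$$

Then

$$\|v\|^2=2R^2-2\Phi,\qquad\langle\xi+v,v\rangle=-k.\tag{3.13}$$

The partial derivatives of $v$ with respect to $k$ and $\Phi$ are $O(1/R)$ on any fixed bounded rectangle. By (b),

$$\|v(\tau)-v(\theta)\|\le\frac{c_1}{R}|\Phi(\tau)-\Phi(\theta)|,$$

with $c_1$ independent of $R$. For $\Psi(t)=\Phi(t)-\Phi(\theta)$, we have

$$|(t\Psi^2)'|\le(\Phi(1)+2\beta)|\Psi|,\qquad D(\theta,\tau)=\Bigl|\int_\theta^\tau|\Psi|\Bigr|.$$

Hence $\tau\Psi(\tau)^2\le(\Phi(1)+2\beta)D(\theta,\tau)$. We can therefore fix $R$ so large that

$$\tau\|v(\tau)-v(\theta)\|^2\le D(\theta,\tau),\quad\forall\theta,\tau\in(0,1].\tag{3.14}$$

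Define two continuous curves by

$$Y_\theta=(p(\theta),\xi),\qquad X_\theta=(p(\theta),\xi+\theta v(\theta)),\qquad X_0=Y_0.$$

Let $C$ be their closed convex hull, which is compact. We have $(1-\theta)Y_\theta-X_\theta=-\theta U_\theta$, where $U_\theta=(p(\theta),\xi+v(\theta))$. By (3.13),

$$\langle U_\theta,Y_\tau-X_\theta\rangle=J(\theta,\tau)\ge0$$

and

$$\langle\xi+v(\theta),v(\tau)\rangle=-k(\tau)+\int_\theta^\tau g-\tfrac12\|v(\tau)-v(\theta)\|^2.$$

Combining these identities with (3.12), (a) and (3.14), we get

$$\langle U_\theta,X_\tau-X_\theta\rangle=D(\theta,\tau)-\tfrac12\|p(\tau)-p(\theta)\|^2-\tfrac\tau2\|v(\tau)-v(\theta)\|^2\ge0.$$

Both inequalities extend to $\tau=0$ by continuity. Thus $-U_\theta\in N_C(X_\theta)$, that is,

$$P_C\bigl((1-\theta)Y_\theta\bigr)=X_\theta.\tag{3.15}$$

Let $\pi$ be the last coordinate, and let $S'=\overline{\operatorname{co}}\{Y_\tau:0\le\tau\le1\}$. Since $\|v\|\le3v_2$, the inequality $d_{S'}\le3\pi$ holds on both curves, and hence on $C$. Take $f=3\eta\pi$ with $\eta>0$ and $\gamma\eta\ge\operatorname{diam}C$. Then $S=S'$, (H) holds, and $T=P_S$ on $C$ by Lemma 2.1.

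Since $P_SX_\theta=Y_\theta$, equation (3.15) gives $y(\theta)=Y_\theta$ for $\theta>0$. The continuity in Theorem 3.3 gives $\tilde x=Y_0$. □

*The Proof of Theorem 3.6*

We may assume that $\varepsilon\le1$. Put $\varphi=1+\|w'\|$, and choose $a$ with $\varphi(t)\le a/\sqrt t$ almost everywhere. The average of $t^{-1/2}$ over $[t_1,t_2]$ is $2/(\sqrt{t_1}+\sqrt{t_2})$, so $\varphi^*(t)\le2a/\sqrt t$. By Lemma 2.2, the function $g=2(\varphi^*)^2$ is integrable, and $tg(t)\le\beta:=8a^2$. Set

$$s(\theta)=\Bigl(s_0^2+4\beta\theta-2\int_0^\theta tg(t)\,dt-\|w(\theta)\|^2\Bigr)^{1/2}.$$

Since $\|w\|\,\|w'\|\le2a^2$, the radicand is Lipschitz with a constant independent of $s_0$. For large $s_0$, the function $s$ is therefore well defined and $\varepsilon$-Lipschitz.

We apply Proposition 3.8 in $E\times\mathbb R$ to $p=(w,s)$, for which $\|p'\|\le\varphi$. For every $t$ between $\theta$ and $\tau$,

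$$\|p(\tau)-p(\theta)\|\le|\tau-\theta|\,\varphi^*(t).$$

Inserting this in the definition of $D$ gives (a). The choice of $s$ makes $k\equiv2\beta$, which gives (b). For $\tau>\theta$, we have $\|p(\tau)-p(\theta)\|\le2a\sqrt\tau$, so (3.12) yields

$$J(\theta,\tau)\ge2\beta\tau-\beta\tau-2a^2\tau\ge0.$$

Thus (c) holds, and (3.9) follows with $r=s-s_0$. □

*The Proof of Theorem 3.7*

(i) We have $\sum\delta_n\omega(\theta_n)^2\ge\int_0^{\theta_0}\omega(\theta)^2\theta^{-2}d\theta=\infty$. The claim follows from (3.7).

(ii) The function $q_0(t)=\omega(t)/t$ is nonincreasing and square integrable. Put

$$q(t)=\int_0^1u^{-1/4}q_0(tu)\,du=t^{-3/4}\int_0^ts^{-1/4}q_0(s)\,ds.$$

Then $q\ge q_0$, $q$ is nonincreasing, and $t^{3/4}q(t)$ is nondecreasing. Minkowski's inequality gives $\|q\|_2\le4\|q_0\|_2$. Let $p(\theta)=\int_0^\theta q$ and $g=32q^2$. The two monotonicity properties give

$$\omega(t)\le p(t)\le4tq(t),\qquad tg(t)\le32\|q\|_2^2,\qquad\int_0^\theta tg(t)\,dt\le64\theta^2q(\theta)^2.$$

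We check the hypotheses of Proposition 3.8 with $E=\mathbb R$. Since $p$ is concave, its chord over any interval containing $t$ has slope at most $p(t)/t\le4q(t)$. This gives (a). Next, $0\le k(\theta)\le72\theta q(\theta)^2$ and $k'=pq/\theta+g-k/\theta$. So $|k'|\le3g$, which gives (b). Finally, (c) follows from the first line of (3.12), because $p$ is nonnegative and increasing.

We obtain a problem in $\mathbb R^3$ with $S=[0,p(1)]\times\{\xi\}$ and $\tilde x=(0,\xi)$. On $S$, write $G_\theta(t,\xi)=(\Gamma_\theta(t),\xi)$. The first coordinate of $P_C((1-\theta)(t,\xi))$ is nondecreasing in $t$, because $P_C$ is monotone. Since $T=P_S$ on $C$, the function $\Gamma_\theta$ is nondecreasing as well, and it fixes $p(\theta)$.

Start from $x_0=(p(1),\xi)$ and write $y_n=(t_n,\xi)$. Then $t_0\ge p(\theta_0)$. If $t_n\ge p(\theta_n)$, then

$$t_{n+1}=\Gamma_{\theta_n}(t_n)\ge p(\theta_n)\ge p(\theta_{n+1}).$$

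Induction proves (3.11). □

We now return to Algorithm 3.1 and consider linear programs.

**Theorem 3.9.** *Let $C\subset\mathbb R^d$ be a polytope and let $\gamma>0$.*

*(i) If $f$ is linear, then either Algorithm 3.1 is exact, or there are $c_1,c_2>0$ such that $c_1\theta\le\|y(\theta)-\tilde x\|\le c_2\theta$ for all small $\theta$.*

*(ii) Algorithm 3.1 is exact for every linear $f$ and all admissible $A,B,\sigma$ if and only if no two-dimensional face of $C$ has an acute angle. If there is such an angle, exactness fails for some linear $f$ with $B=I$, $\sigma=1$ and a constant $A$.*

Thus the method is always exact for linear programs on boxes. It can fail to be exact on any polytope with a triangular face, such as a simplex of dimension at least two or an $\ell^1$ ball of dimension at least three.

*Proof.* (i) Let $K$ and $K_0$ be the tangent cones of $C$ and $S$ at $\tilde x$. Near $\tilde x$, these sets coincide with $\tilde x+K$ and $\tilde x+K_0$. By Lemma 2.1, for small $\theta$,

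$$G_\theta\tilde x=\tilde x+\theta\zeta,\qquad\zeta=P_{K_0}P_K(-F\tilde x).\tag{3.16}$$

So the algorithm is exact if and only if $\zeta=0$. Moreover,

$$\theta\|\zeta\|\le\|G_\theta\tilde x-G_\theta y(\theta)\|+\|y(\theta)-\tilde x\|\le2\|y(\theta)-\tilde x\|,$$

which gives the lower bound.

For the upper bound, note that the pair $(N_1,N_2)=(N_S(y(\theta)),N_C(x(\theta)))$ takes finitely many values. For small $\theta$, the value taken at $\theta$ is also taken along a sequence of parameters tending to $0$. Passing to the limit along that sequence and using (3.4), we get

$$N_1\subset N_S(\tilde x),\qquad N_2\subset N_C(\tilde x),\qquad-F\tilde x\in N_1+N_2.$$

Put $z=y(\theta)-\tilde x$, $v=v(\theta)$ and $m=m(\theta)$. A vector that is normal to a convex set at two points is orthogonal to their difference, so $N_1\perp z$ and $N_2\perp z+\theta v$. Choose $\bar v,\bar m$ by Lemma 2.4 with $u=-F\tilde x$. Then

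$$\mu\|z\|^2\le\langle(\bar v-v)+(\bar m-m),z\rangle=-\theta\langle\bar m-m,v\rangle\le c\Lambda M\theta\|z\|.$$

Taking the largest $c$ over the finitely many pairs proves (i).

(ii) Suppose first that no two-dimensional face has an acute angle. Choose a vertex of the smallest face containing $\tilde x$, and let $e_1,\dots,e_r$ be the directions of the edges of $C$ leaving that vertex. We claim that

$$\langle e_i,e_j\rangle\le0,\quad i\ne j.\tag{3.17}$$

The tangent cone of $C$ along the edge $e_i$ is generated by $\pm e_i$ and by those $e_l$ that share a two-dimensional face with $e_i$. Hence $e_j=te_i+\sum t_le_l$, where $t_l\ge0$ and the sum runs over these neighbours. Since $e_j$ and $e_i$ span different extreme rays of the cone at the vertex, we must have $t\le0$. Taking the inner product with $e_i$ proves (3.17).

Let $\mathcal I_0$ and $\mathcal I$ index the edges lying in the smallest face and in $S$, respectively. Put $V=\operatorname{span}\{e_i:i\in\mathcal I_0\}$ and $e_i'=P_{V^\perp}e_i$. Then

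$$K=V\oplus\operatorname{cone}\{e_i':i\notin\mathcal I_0\},\qquad K_0=V\oplus\operatorname{cone}\{e_i':i\in\mathcal I\setminus\mathcal I_0\}.$$

Projecting onto the orthogonal complement of one nonzero vector $e_l$ subtracts the nonnegative number $\langle e_i,e_l\rangle\langle e_j,e_l\rangle/\|e_l\|^2$ from $\langle e_i,e_j\rangle$. Repeating this step shows that the $e_i'$, $i\notin\mathcal I_0$, also satisfy (3.17).

The vector $u=-F\tilde x$ lies in the polar cone of $K_0$, so $u\perp V$. Therefore $P_Ku=\sum_{j\notin\mathcal I_0}t_je_j'$ with $t_j\ge0$, and $\langle u-P_Ku,e_j'\rangle=0$ whenever $t_j>0$. Let $i\in\mathcal I\setminus\mathcal I_0$. If $t_i>0$, then $\langle P_Ku,e_i'\rangle=\langle u,e_i'\rangle\le0$. If $t_i=0$, the same inequality follows from (3.17). Hence $P_Ku$ lies in the polar cone of $K_0$, and $\zeta=0$.

Conversely, let $e_1,e_2$ be the unit edge directions at a vertex $o$ of a two-dimensional face, with $\kappa=\langle e_1,e_2\rangle\in(0,1)$. Choose a linear $f$ whose solution set is the edge along $e_1$. Since the face is exposed, there is a vector $a\perp e_1,e_2$ with $\langle a,e_j\rangle<0$ for all other edges at $o$. Put

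$$u=e_2-\kappa e_1+ta,\qquad A\equiv o+u,\qquad B=I,\qquad\sigma=1.$$

As $u\perp e_1$, we have $\tilde x=o$ and $-F\tilde x=u$. For large $t$, the vector $u-(1-\kappa^2)e_2$ is orthogonal to $e_2$ and has a negative inner product with every other edge direction at $o$. Thus $P_Ku=(1-\kappa^2)e_2$, and $\zeta=\kappa(1-\kappa^2)e_1\ne0$. □

**Remark 3.10.** Theorem 3.3 does not extend to all smooth convex objectives with weak sharp minima. On $\mathbb R^2$, put

$$\psi(z_1,z_2)=\max_{0\le s\le1}\bigl(2sz_2-s^{3/2}z_1-\tfrac54s^2\bigr).$$

Let $f$ be the Moreau envelope of $\psi$ plus $2z_2$. Then $\nabla f$ is $1$-Lipschitz and $I-\nabla f=\operatorname{prox}_\psi-(0,2)$. Take $C=[0,1]\times[0,4]$, $\gamma=1$ and $Fz=z-(0,4)$. Since $\psi$ is nonnegative and vanishes on $[0,1]\times\{0\}$, this segment is $S$, (2.2) holds with $\eta=2$, and $\tilde x=0$.

At $(\sqrt\theta,2\theta)$, the maximum defining $\psi$ is attained at $s=\theta$. Hence

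$$\operatorname{prox}_\psi\bigl((1-\theta)\sqrt\theta,4\theta\bigr)=(\sqrt\theta,2\theta),$$

and so $y(\theta)=(\sqrt\theta,0)$, whose derivative is not in $L^2$. The outer projection is inactive along this path, so the error here comes from the gradient step. Under (H), that source of error is absent by Remark 3.2.

## References

[1] E. S. Levitin and B. T. Polyak, "Constrained minimization methods," *USSR Computational Mathematics and Mathematical Physics*, vol. 6, no. 5, pp. 1–50, 1966.

[2] H. K. Xu, "Averaged mappings and the gradient-projection algorithm," *Journal of Optimization Theory and Applications*, vol. 150, no. 2, pp. 360–378, 2011.

[3] S. Fan and Y. Yao, "Strong convergence of a projected gradient method," *Journal of Applied Mathematics*, vol. 2012, Article ID 410137, 10 pages, 2012.

[4] O. L. Mangasarian and R. R. Meyer, "Nonlinear perturbation of linear programs," *SIAM Journal on Control and Optimization*, vol. 17, no. 6, pp. 745–752, 1979.

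[5] M. C. Ferris and O. L. Mangasarian, "Finite perturbation of convex programs," *Applied Mathematics and Optimization*, vol. 23, pp. 263–273, 1991.

[6] M. P. Friedlander and P. Tseng, "Exact regularization of convex programs," *SIAM Journal on Optimization*, vol. 18, no. 4, pp. 1326–1350, 2007.

[7] J. V. Burke and M. C. Ferris, "Weak sharp minima in mathematical programming," *SIAM Journal on Control and Optimization*, vol. 31, no. 5, pp. 1340–1359, 1993.

[8] S. Sabach and S. Shtern, "A first order method for solving convex bilevel optimization problems," *SIAM Journal on Optimization*, vol. 27, no. 2, pp. 640–660, 2017.

[9] N. Dumitru and L. Leuştean, "Quantitative asymptotic regularity and $T$-asymptotic regularity for the inexact generalized Halpern iteration," arXiv:2603.17105, 2026.

[10] Z. Chen, "A unifying view of anchoring via operator-side Tikhonov regularization," arXiv:2605.30905, 2026.

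[11] P. Barros, V. Guigues, R. Behling, and L.-R. Santos, "New operator designs for Halpern iterations with explicit rates under Hölder error bounds," arXiv:2601.14451, 2026.

[12] J. F. Bonnans and A. Shapiro, *Perturbation Analysis of Optimization Problems*, Springer, New York, NY, USA, 2000.

[13] J. Bolte and E. Pauwels, "Curiosities and counterexamples in smooth convex optimization," *Mathematical Programming*, vol. 195, pp. 553–603, 2022.

[14] B. Halpern, "Fixed points of nonexpanding maps," *Bulletin of the American Mathematical Society*, vol. 73, pp. 957–961, 1967.

[15] H. S. M. Coxeter, "Discrete groups generated by reflections," *Annals of Mathematics*, vol. 35, no. 3, pp. 588–621, 1934.

[16] G. Isac and A. B. Németh, "Monotonicity of metric projections onto positive cones of ordered Euclidean spaces," *Archiv der Mathematik*, vol. 46, pp. 568–576, 1986.

[17] G. H. Hardy and J. E. Littlewood, "A maximal theorem with function-theoretic applications," *Acta Mathematica*, vol. 54, pp. 81–116, 1930.

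[18] H. K. Xu, "Iterative algorithms for nonlinear operators," *Journal of the London Mathematical Society*, vol. 66, no. 1, pp. 240–256, 2002.

[19] A. J. Hoffman, "On approximate solutions of systems of linear inequalities," *Journal of Research of the National Bureau of Standards*, vol. 49, no. 4, pp. 263–265, 1952.
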